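# A SHORT CONVERGENCE PROOF FOR THE POTENTIAL REDUCTION NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Revisiting the work of Monteiro and Pang [*SIAM J. Optim.*, 9 (1999), pp. 729–754], this paper gives a short, self-contained proof of their main convergence theorem for constrained equations, under the original assumptions. One lemma about a fixed trial step shows both that the method is well defined and that its accumulation points are solutions. Their strengthened theorem for smooth convex semidefinite programs, which assumes a nonempty bounded feasible set, independent affine equations, and a second-order condition, is then derived from one convexity inequality, without the theory of proper interior point maps.

**Key words.** constrained equation, potential reduction, Newton method, Armijo rule, global convergence, semidefinite programming

**AMS subject classifications.** 65K05, 90C22, 90C25

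## 1. Introduction.

In the paper [7], Monteiro and Pang proposed a damped Newton method for the constrained equation (CE)

$$H(x)=0,\qquad x\in\Omega,$$

where $\Omega\subset\Re^n$ is closed and $H:\Omega\to\Re^n$ is continuous. Their main result [7, Theorem 3] describes the limiting behavior of the iterates, and its principal application [7, Theorem 6] concerns convex semidefinite programs. The framework is presented in the monograph [3] and has been applied to generalized Nash equilibria [2] and saddle point problems [5]. We know of no proof of either theorem that is simpler than the original. Our aim is to give one for each, without invoking any result of [7].

Section 2 treats the main theorem. The proof in [7] follows a standard pattern (cf. [1, Proposition 1.2.1]). It shows that the step sizes tend to zero near an accumulation point that is not a solution, and then passes to the limit in the last rejected trial step. This requires the limit of a difference quotient whose base point, direction, and step all vary. We instead run the line search once, at the accumulation point, and keep the resulting step fixed. Continuity then suffices. The analysis of vanishing and rejected steps disappears, as do the level set lemma and the separate argument that the line search terminates. The principle of locally uniform decrease used here is classical; see Polak [9] and Zangwill [12]. The descent computation is that of [7].

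Section 3 treats the semidefinite theorem, where the saving is larger. The proof in [7] imports a properness theorem and an existence theorem from [6], determines the range of the optimality map, and uses an auxiliary log-determinant program and a spectral lemma. We replace all of these by the gradient inequality for the Lagrangian. The comparison point in this inequality comes from the proof of [7, Theorem 6(d)]; our observation is that it also bounds the multipliers. The closest argument that we know is due to Haeser, Hinder, and Ye [4, section 2], who use the gradient inequality to study interior point sequences for scalar constraints. Level set and Slater point arguments related to ours appear in [8].

We write int $S$ and bd $S$ for the interior and boundary of a set $S$, and $H'(x)$ for the Jacobian of $H$. The map $H$ is *proper with respect to* a set $E$ if $H^{-1}(K)$ is compact for every compact $K\subset E$. Preimages are taken in $\Omega$. The space $\mathcal S^n$ of symmetric matrices has the inner product $X\bullet Y\equiv\operatorname{tr}(XY)$ and the associated norm $\|\cdot\|_F$. Its positive semidefinite cone is $\mathcal S^n_+$, and $\succeq$, $\succ$ denote the usual matrix orders. Finally, $X\circ Y\equiv(XY+YX)/2$.

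## 2. The method and its convergence.

This section has three parts, which contain the hypotheses, the algorithm with its one lemma, and the main theorem.

### 2.1. Standing assumptions.

The hypotheses are those of [7].

(A1) The interior of $\Omega$ is nonempty.

(A2) $S\subset\Re^n$ is a closed convex set containing $0$, the open set $\Omega_{\mathcal I}\equiv H^{-1}(\operatorname{int}S)\cap\operatorname{int}\Omega$ is nonempty, and $H^{-1}(\operatorname{int}S)$ does not meet $\operatorname{bd}\Omega$. Thus $\Omega_{\mathcal I}=H^{-1}(\operatorname{int}S)$.

(A3) On $\Omega_{\mathcal I}$, the map $H$ is of class $C^1$ and has a nonsingular Jacobian.

(A4) The potential $p:\operatorname{int}S\to\Re$ satisfies $p(u^k)\to\infty$ whenever $\|u^k\|\to\infty$ or $\{u^k\}$ converges to a nonzero point of $\operatorname{bd}S$.

(A5) The function $p$ is of class $C^1$, and $u^T\nabla p(u)>0$ for $0\ne u\in\operatorname{int}S$.

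(A6) For some $a\in\Re^n$ and $\bar\sigma\in(0,1]$, we have $\|a\|^2\,u^T\nabla p(u)\ge\bar\sigma\,(a^Tu)(a^T\nabla p(u))$ on $\operatorname{int}S$.

### 2.2. The algorithm.

Let $P\equiv aa^T/\|a\|^2$, with $P\equiv0$ if $a=0$, and let $\psi(x)\equiv p(H(x))$. On the set

$$D\equiv\{(x,\sigma)\in\Omega_{\mathcal I}\times[0,\bar\sigma):H(x)\neq0\},$$

define the Newton direction and its rate of descent at $z=(x,\sigma)$ by

$$d(z)\equiv H'(x)^{-1}\big(\sigma PH(x)-H(x)\big),\qquad s(z)\equiv-\nabla\psi(x)^Td(z).$$

Both are continuous on $D$ by (A3) and (A5). The method of [7] is as follows.

*Step 0. (Initialization)* Choose $x^0\in\Omega_{\mathcal I}$, scalars $\rho,\alpha\in(0,1)$, and $\{\sigma_k\}\subset[0,\bar\sigma)$. Put $k=0$.

*Step 1. (Termination test)* Stop if $\|H(x^k)\|$ does not exceed a given nonnegative tolerance. Otherwise put $z^k\equiv(x^k,\sigma_k)\in D$.

*Step 2. (Line search)* Let $t_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ for which

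$$x+t\,d(z)\in\Omega_{\mathcal I},\qquad \psi(x)-\psi(x+t\,d(z))\ge\alpha\,t\,s(z) \tag{1}$$

holds at $z=z^k$.

*Step 3. (Update)* Put $x^{k+1}\equiv x^k+t_kd(z^k)$, increase $k$ by one, and go to Step 1.

**LEMMA 1.** *Assume* (A1)–(A6). *For every $\bar z\in D$ there are a neighborhood $N$ of $\bar z$ in $D$ and a scalar $\delta>0$ such that, whenever $z^k\in N$, the step $t_k$ exists and $\psi(x^{k+1})\le\psi(x^k)-\delta$.*

*Proof.* For $z=(x,\sigma)\in D$ and $u\equiv H(x)$, the chain rule, (A5), and (A6) give

$$s(z)=(u-\sigma Pu)^T\nabla p(u)\ge(1-\sigma/\bar\sigma)\,u^T\nabla p(u)>0.$$

Since $\alpha<1$ and $\Omega_{\mathcal I}$ is open, the definition of the derivative yields a power $t$ of $\rho$ for which (1) holds at $\bar z$ with strict inequality. Fix this $t$. By continuity, both (1) and $s(z)\ge s(\bar z)/2$ hold on a neighborhood $N$ of $\bar z$. If $z^k\in N$, then $t_k$ exists and $t_k\ge t$, so $\psi$ decreases by at least $\delta\equiv\alpha t\,s(\bar z)/2$. □

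Taking $\bar z=z^k$ shows that the algorithm is well defined and that $\{\psi(x^k)\}$ is decreasing.

### 2.3. The convergence theorem.

Taking $\bar z$ to be an accumulation point gives the main result. It is [7, Theorem 3], with an additional assertion in (a).

**THEOREM 1.** *Assume* (A1)–(A6) *and $\limsup_k\sigma_k<\bar\sigma$. For every infinite sequence $\{x^k\}$ generated by the algorithm:*

(a) *$\{H(x^k)\}$ is bounded, and its nonzero accumulation points lie in $\operatorname{int}S$;*

(b) *every accumulation point of $\{x^k\}$ solves the CE; hence the CE is solvable if $\{x^k\}$ is bounded.*

*Furthermore, let $E$ be a closed subset of $S$ that contains $\{H(x^k)\}$. Then:*

(c) *$H(x^k)\to0$ if $H$ is proper with respect to $E\cap\operatorname{int}S$;*

(d) *$\{x^k\}$ is bounded if $H$ is proper with respect to $E$.*

*Proof.* Put $u^k\equiv H(x^k)$. Since $p(u^k)\le p(u^0)$, condition (A4) forbids any subsequence of $\{u^k\}$ to tend to infinity or to a nonzero point of $\operatorname{bd}S$. This is (a).

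For (b), let $\bar x\in\Omega$ be an accumulation point with $H(\bar x)\ne0$. By (a) and (A2), $\bar x\in\Omega_{\mathcal I}$. As $\limsup_k\sigma_k<\bar\sigma$, the sequence $\{z^k\}$ accumulates at some $(\bar x,\sigma)\in D$. By Lemma 1, the decreasing sequence $\{\psi(x^k)\}$ drops by at least a fixed $\delta>0$ infinitely often, so it tends to $-\infty$. This is impossible, because a subsequence tends to $\psi(\bar x)$.

If the conclusion of (c) fails, then by (a) some subsequence of $\{u^k\}$ converges to a nonzero $\bar u\in\operatorname{int}S$. This subsequence and its limit form a compact subset of $E\cap\operatorname{int}S$. By properness, the corresponding iterates accumulate at some $\bar x$, and $H(\bar x)=\bar u\ne0$ contradicts (b).

For (d), the closure of $\{u^k\}$ is a compact subset of $E$. Its preimage is therefore compact, and it contains $\{x^k\}$. □

## 3. Application to convex semidefinite programs.

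We now consider the problem

$$\text{minimize }\ \theta(x)\quad\text{subject to }\ G(x)\preceq0,\quad h(x)=0, \tag{2}$$

where $\theta:\Re^m\to\Re$, $G:\Re^m\to\mathcal S^n$, and $h:\Re^m\to\Re^q$. Its Lagrangian is $L(x,U,\eta)\equiv\theta(x)+U\bullet G(x)-\eta^Th(x)$. The assumptions are again those of [7].

(D1) The function $\theta$ is convex and of class $C^2$.

(D2) The map $G$ is of class $C^2$ and convex with respect to the order $\preceq$.

(D3) The map $h$ is affine, and its Jacobian $J$ has full row rank.

(D4) For all $(x,U,\eta)$ with $U\succ0$, we have $v^TL''_{xx}(x,U,\eta)v>0$ whenever $v\ne0$, $Jv=0$, and $G'(x)v=0$.

(D5) The feasible set of (2) is nonempty and bounded.

By (D1)–(D3), $L(\cdot,U,\eta)$ is convex when $U\succeq0$. The optimality conditions of (2) form a CE in the variable $w=(U,V,\eta,x)$, with

$$\Omega\equiv\mathcal S^n_+\times\mathcal S^n_+\times\Re^{q}\times\Re^m,\qquad H(w)\equiv\big(U\circ V,\ V+G(x),\ h(x),\ \nabla_xL(x,U,\eta)\big).$$

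Let the starting point $w^0$ have $U^0$, $V^0$, and $U^0\circ V^0$ positive definite. Put $c^0\equiv h(x^0)$ and choose $G^0$ with $G(x^0)\prec G^0\prec G(x^0)+V^0$. Define $\ell(c)\equiv c^Tc^0/\|c^0\|^2$, with $\ell\equiv0$ if $c^0=0$; in the latter case $G^0$ has no effect on the method. For $u=(A,B,c,r)$, write $\tilde B\equiv B-\ell(c)G^0$ and set

$$S\equiv\{u:A\succeq0,\ \tilde B\succeq0\},\qquad a\equiv(I,0,0,0),\qquad\bar\sigma\equiv1/2,$$

$$p(u)\equiv\zeta\log\tau-\log\det A-\log\det\tilde B,\qquad\tau\equiv\|A\|_F^2+Q(B,c,r).$$

Here $Q$ is any positive definite quadratic form, for example $\|\tilde B\|_F^2+\|c\|^2+\|r\|^2$. This includes the potential (32) of [7]. The interior of $S$ is given by $A\succ0$ and $\tilde B\succ0$.

Two points in the statement of [7, Theorem 6] need comment. First, Step 0 requires $H(w^0)\in\operatorname{int}S$. This is automatic if $c^0\ne0$. If $c^0=0$, it means $V^0+G(x^0)\succ0$, which [7] leaves implicit and we assume. Second, that theorem prints $\zeta\ge3/2$, whereas its proof uses the condition $\zeta\ge3n/2$ of [7, Lemma 10]. We adopt the latter.

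The next lemma verifies the standing assumptions. It follows the outline of [7], but includes a direct proof of the nonsingularity result of Shida, Shindoh, and Kojima [10] that is quoted there (see also [11]).

**LEMMA 2.** *If* (D1)–(D4) *hold and $\zeta\ge3n/2$, then the above data satisfy* (A1)–(A6).

*Proof.* If $U\circ V\succ0$, then $(Uv)^T(Vv)>0$ for all $v\neq0$, so $U$ and $V$ are nonsingular. Hence $w^0\in H^{-1}(\operatorname{int}S)\subset\operatorname{int}\Omega$. As $S$ is a closed convex cone, (A1) and (A2) follow.

The map $H$ is of class $C^1$. To prove (A3), let $w\in\Omega_{\mathcal I}$ and let $(dU,dV,d\eta,dx)$ lie in the kernel of $H'(w)$. With $*$ denoting the adjoint, this means

$$U\circ dV+V\circ dU=0,\qquad dV+G'(x)dx=0,\qquad J\,dx=0,$$

$$L''_{xx}dx+G'(x)^*dU-J^Td\eta=0.$$

The last three equations give $dU\bullet dV=dx^TL''_{xx}dx$. The operator $W\mapsto U\circ W$ on $\mathcal S^n$ is self-adjoint and positive definite, so $dU=U\circ W$ for some $W\in\mathcal S^n$. Taking the inner product of the first equation with $W$, we obtain

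$$\begin{aligned}0&=dU\bullet dV+(V\circ W)\bullet(U\circ W)\\&=dx^TL''_{xx}dx+\tfrac12V\bullet(WUW)+\tfrac12\operatorname{tr}\big(W(U\circ V)W\big).\end{aligned}$$

All three terms are nonnegative, so they vanish. Since $U\circ V\succ0$, we get $W=0$, hence $dU=0$, and then $dV=0$ by the first equation. Now (D4) gives $dx=0$, and (D3) gives $d\eta=0$.

Let $\lambda_1,\dots,\lambda_{2n}$ be the eigenvalues of $A$ and $\tilde B$. Then

$$p(u)=(\zeta-n)\log\tau+\sum_{i=1}^{2n}\log(\sqrt\tau/\lambda_i).$$

Because $\sqrt\tau$ is a norm of $u$, each term of the sum is bounded below. If $\|u\|\to\infty$, then $\tau\to\infty$. If $u$ tends to a nonzero boundary point, then $\tau$ has a positive limit and $\min_i\lambda_i\to0$. This proves (A4). The sum is invariant under positive scaling of $u$, so $u^T\nabla p(u)=2(\zeta-n)>0$, which gives (A5).

Finally, the Cauchy–Schwarz inequality gives $(\operatorname{tr}A)^2\le n\tau$ and $\operatorname{tr}A\,\operatorname{tr}A^{-1}\ge n^2$. Thus

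$$\frac{(a^Tu)(a^T\nabla p(u))}{\|a\|^2}=\frac{\operatorname{tr}A}{n}\Big(\frac{2\zeta\operatorname{tr}A}{\tau}-\operatorname{tr}A^{-1}\Big)\le2\zeta-n\le4(\zeta-n),$$

which is (A6) with $\bar\sigma=1/2$. □

Write $H(w^k)=(A^k,B^k,c^k,r^k)$ for the residuals of the iterates, and put $\beta_k\equiv\ell(c^k)$. The following inequality takes the place of the properness theory.

**LEMMA 3.** *Under the assumptions of Lemma 2, $\beta_k\in[0,1]$. Moreover, let $y$ be feasible for* (2), *and put $y^k\equiv\beta_kx^0+(1-\beta_k)y$ and*

$$Z^k\equiv\tilde B^k+\beta_k\big(G^0-G(x^0)\big)+(1-\beta_k)\big(-G(y)\big). \tag{3}$$

*Then the three terms in* (3) *are positive semidefinite, and*

$$\theta(x^k)+U^k\bullet Z^k\le\theta(y^k)+\operatorname{tr}A^k+(r^k)^T(x^k-y^k). \tag{4}$$

*Proof.* Since $h$ is affine and the third block of $a$ is zero, the Newton equation gives $c^{k+1}=(1-t_k)c^k$. Hence $\beta_k\in[0,1]$ and $h(x^k)=\beta_kc^0=h(y^k)$. The terms in (3) are positive semidefinite because $H(w^k)\in S$, $G^0\succ G(x^0)$, and $y$ is feasible.

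The terms involving $\eta^k$ cancel in the gradient inequality for $L(\cdot,U^k,\eta^k)$ at $x^k$, leaving

$$\theta(x^k)+U^k\bullet\big(G(x^k)-G(y^k)\big)\le\theta(y^k)+(r^k)^T(x^k-y^k).$$

Add $U^k\bullet V^k=\operatorname{tr}A^k$ to both sides. Since (D2) gives $B^k-G(y^k)\succeq Z^k$, we obtain (4). □

We can now prove [7, Theorem 6].

**THEOREM 2.** *Assume* (D1)–(D5), *$\zeta\ge3n/2$, and $\limsup_k\sigma_k<1/2$. Let $\{w^k\}$ be an infinite sequence generated by the algorithm with the above data, where $V^0+G(x^0)\succ0$ if $h(x^0)=0$. Then:*

(a) *every accumulation point of $\{w^k\}$ solves the CE;*

(b) *$\{(V^k,x^k)\}$ is bounded, so $\{x^k\}$ has an accumulation point;*

(c) *$H(w^k)\to0$;*

(d) *every accumulation point of $\{x^k\}$ is optimal for* (2);

(e) *$\{w^k\}$ is bounded if some $y$ satisfies $h(y)=0$ and $G(y)\prec0$.*

*Proof.* Lemma 2 and Theorem 1 give (a) and the boundedness of $\{H(w^k)\}$. Let $y$ be any feasible point.

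The convex function $g(x)\equiv\max\{\lambda_{\max}(G(x)),\|h(x)\|\}$ is nonnegative and vanishes exactly on the feasible set. By (D5), it has a positive minimum $\mu$ on some sphere $\|x-y\|=R$. Convexity gives $g(x)\ge\mu\|x-y\|/R$ outside that sphere. Since $G(x^k)\preceq B^k$ and $h(x^k)=c^k$, the values $g(x^k)$ are bounded. Hence $x^k$ and $V^k=B^k-G(x^k)$ are bounded, which proves (b).

By (4), $U^k\bullet Z^k$ is now bounded above. This has the following consequence:

(∗) *Every subsequence of $\{w^k\}$ along which $Z^k\succeq\varepsilon I$ for a fixed $\varepsilon>0$ is bounded.*

Indeed, the inequality $\varepsilon\operatorname{tr}U^k\le U^k\bullet Z^k$ bounds $U^k$. The identity $J^T\eta^k=\nabla\theta(x^k)+G'(x^k)^*U^k-r^k$ and (D3) then bound $\eta^k$.

If (c) fails, then by Theorem 1(a) a subsequence of $\{H(w^k)\}$ converges to a nonzero point of $\operatorname{int}S$. Along it, the positive definite matrices $\tilde B^k$ have a positive definite limit, and $Z^k\succeq\tilde B^k$. By (∗), the corresponding iterates have an accumulation point. The map $H$ is nonzero there, contrary to (a).

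For (d), let $\bar x$ be an accumulation point of $\{x^k\}$. It is feasible because $G(x^k)\preceq B^k\to0$ and $h(x^k)\to0$. Also $\beta_k\to0$, so $y^k\to y$. Dropping the nonnegative term $U^k\bullet Z^k$ from (4) and passing to the limit gives $\theta(\bar x)\le\theta(y)$. As $y$ was an arbitrary feasible point, (d) follows.

For (e), choose $y$ feasible with $G(y)\prec0$. The last two terms of (3) then form a convex combination of two fixed positive definite matrices, so (∗) applies to the whole sequence. □
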